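# How Often Can Labels Be Reused? The Label Complexity of Repeated Certification for Every Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate that a candidate ranker beats the incumbent covers candidates fixed before the labels were seen. In practice each candidate is designed after reading the previous audit, and the labels are reused. We determine how many labeled queries $K$ such adaptive comparisons need at accuracy $\alpha$ when unlabeled traffic is free. There are three results. First, for every bounded utility the answer is

$$\sup_{\sigma\ge\alpha}\ \frac{\sigma^2}{\alpha^2}\sqrt{\min\{d_\sigma,\ \lceil K\alpha^2/\sigma^2\rceil\}},$$

up to logarithmic factors and a constant rescaling of $\alpha$. Here $d_\sigma$ is a sequential fat-shattering dimension of the utility on a *single* query. The upper bound uses one i.i.d. sample and reports every gap. The lower bound holds even if the auditor chooses queries to label as it goes and only names the better action. Second, about $\alpha^{-2}+\sqrt K/\alpha$ unlabeled queries suffice to attain this label budget, and no audit can use fewer queries in total. Third, the formula separates standard metrics. Skip-or-adapt gates, recall and average precision need only $\tilde O(\alpha^{-2})$ labels, as frozen candidates do. Reciprocal rank with $s$ relevant documents per query needs $\tilde\Theta(\sqrt s/\alpha^2)$ once $K\ge s/\alpha^2$.

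## 1 Introduction

Certified policy selection (CPS; Anonymous, 2027) decides whether to keep a ranking, adapt it at test time, or route between the two. That work shows that the decision cannot be made without target labels. It also shows that $O(\log K/\alpha^2)$ labeled queries certify $K$ frozen candidates to accuracy $\alpha$.

Candidates seldom stay frozen. In the Quora example of that paper, the recommendation changes twice as the evaluator enlarges the action set, and the authors advise a new audit whenever the candidates change. A candidate designed after reading an audit depends on the calibration sample, so the union bound behind the certificate fails. Fresh labels for every round cost $K/\alpha^2$. How many does a sequence of audits really need?

The theory of adaptive data analysis gives worst-case answers in terms of $K$ and the size of the data universe (Dwork et al., 2015a; Bassily et al., 2016; Lyu & Talwar, 2024). These answers leave out two features of an audit: unlabeled traffic is free, and the utility is fixed. Both matter. Average precision and reciprocal rank have the same label space, yet we show that the cost of reusing labels is polylogarithmic in the pool size for one and polynomial for the other. Our contributions are:

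- **One formula for every utility (Theorem 1).** We give upper and lower bounds on the number of labels that match up to logarithms and a constant rescaling of $\alpha$. Neither the query space nor the complexity of the candidates enters.
- **What unlabeled traffic buys (Theorem 2).** Without it, every nontrivial utility needs $\Omega(\sqrt K/\alpha)$ labels. With about that many unlabeled queries, the label budget falls to the value in Theorem 1.
- **When reuse is free (Corollary 1).** Labels last for superpolynomially many rounds exactly when $d_\sigma$ is finite at every scale. If $d_\sigma\asymp\sigma^{-p}$, adaptivity costs only logarithms exactly when $p\le4$.
- **Budgets for common metrics (Proposition 1).** We evaluate the formula for routing, the three ranking metrics used by CPS, classification and pricing.

The results are information-theoretic. We do not optimize the logarithmic factors, and we report no experiments.

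## 2 Problem Setup

**Utilities and actions.** A *utility* is a map $u:\mathcal R\times\mathcal Y\to[0,1]$, where $\mathcal R$ is a set of outputs, such as rankings, and $\mathcal Y$ is a set of labels. One label comprises all judgments for one query. A *condition* is a query space $\mathcal Q$ with a distribution $P$ on $\mathcal Q\times\mathcal Y$. All three sets are countable, so no measurability issues arise. An *action* is any map $a:\mathcal Q\to\mathcal R$, and its value is $V(a)=\mathbb E\,u(a(q),y)$. We write $P\phi$ for the mean of a function $\phi$ under $P$.

**Repeated audits.** In round $t=1,\dots,K$, a developer submits a candidate $a_t$ and a reference $b_t$, for example the current incumbent. Their gap is $\theta_t=V(a_t)-V(b_t)$. The auditor replies, and the next submission may depend on all earlier replies. As is standard in adaptive data analysis, the developer may know $P$ but does not see the auditor's sample or coins.

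**What the auditor observes.** Except in Theorem 2, the auditor knows the distribution of $q$. A *passive* auditor receives $n$ i.i.d. labeled queries. An *active* auditor may at any time choose a query $q$ and receive a label drawn from $P(\cdot\mid q)$, at most $n$ times in all. An active auditor can simulate a passive one.

**Two kinds of report.** An auditor gives *$\alpha$-accurate estimates* if it returns numbers with $|\hat\theta_t-\theta_t|\le\alpha$ for all $t$. It gives *$\alpha$-correct verdicts* if it returns signs $v_t\in\{\pm1\}$ with $v_t=\operatorname{sign}\theta_t$ whenever $|\theta_t|>\alpha$. Either guarantee must hold with probability at least $1-\delta$, for every condition and every developer. Estimates yield verdicts.

Throughout, $\alpha,\delta\in(0,1)$ and $\Lambda=\ln(eK/(\alpha\delta))$. The letters $c,C$ denote absolute constants, and a tilde hides powers of $\Lambda$.

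## 3 When Can Labels Be Reused?

A *comparison* is a pair of outputs $x=(r,r')$. Its paired difference is $\Delta(x,y)=u(r,y)-u(r',y)$. The relevant complexity counts the bits of one label that a sequence of comparisons can extract.

**Definition 1 (Comparison dimension).** *A tree of depth $d$ assigns a comparison $x(e_{<i})$ and a threshold $h(e_{<i})$ to every sign string $e_{<i}$ of length less than $d$. It is $\sigma$-shattered if every $e\in\{\pm1\}^d$ has a label $y_e$ with*

$$e_i\big(\Delta(x(e_{<i}),y_e)-h(e_{<i})\big)\ge\sigma/2\qquad(i=1,\dots,d).$$

*We write $d_\sigma\in\{0,1,\dots,\infty\}$ for the supremum of such depths.*

This is the sequential fat-shattering dimension (Littlestone, 1988; Rakhlin et al., 2015), with labels in the role of hypotheses. It is nonincreasing in $\sigma$ and vanishes for $\sigma>2$. Define

$$\Psi(\alpha,K)=\sup_{\sigma\ge\alpha}\ \frac{\sigma^2}{\alpha^2}\sqrt{\min\{d_\sigma,\ \lceil K\alpha^2/\sigma^2\rceil\}}.\tag{1}$$

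Appendix A proves every statement below.

**Theorem 1 (Label complexity of repeated audits).** *The following hold for every utility.*

*(i) Upper bound. A passive auditor gives $\alpha$-accurate estimates with $n\le C\Lambda^9\,\Psi(\alpha/4,K)$ labels.*

*(ii) Lower bound. If $\delta\le1/3$, every active auditor that gives $\alpha$-correct verdicts needs $n\ge\frac12\Psi(4096\alpha,K)$ labels.*

Up to the stated factors, choosing which queries to label saves nothing in the worst case. Neither does withholding the numerical gaps.

The lower bound explains the form of (1). The developer submits a gate that has a correlation of order $\alpha/\sigma$ with one bit of each query's label. Without labels the gate looks like fair coin flips, so the auditor must consult its labeled queries. Each verdict then leaks a little about which queries those are. The gate also leaks the label bit, but slowly enough that one bit lasts about $\sigma^2/\alpha^2$ rounds. The attack therefore runs for about $\min\{K,d_\sigma\sigma^2/\alpha^2\}$ rounds, and surviving $K_0$ rounds takes about $(\sigma/\alpha)\sqrt{K_0}$ labels.

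The next result replaces knowledge of the query distribution by a sample.

**Theorem 2 (How much unlabeled traffic).** *Suppose the query distribution is unknown.*

*(i) Theorem 1(i) still holds if the auditor also receives $C\Lambda^8(\alpha^{-2}+\sqrt K/\alpha)$ i.i.d. unlabeled queries.*

*(ii) Suppose $\Delta(x,y)=g>0$ for some $x$ and $y$. Let $\alpha\le g/4096$ and $\delta\le1/3$. An auditor that gives $\alpha$-correct verdicts from i.i.d. draws needs at least $c(g^2/\alpha^2+g\sqrt K/\alpha)$ of them, even if all are labeled.*

The $\sqrt K$ cost of adaptivity is thus always paid. Theorem 1 says how much of it must be paid in labels.

**Corollary 1 (Regimes of reuse).** *Fix $\delta\le1/3$.*

*(i) If $d_\sigma<\infty$ for all $\sigma>0$, then at every fixed $\alpha$ the label budget is polylogarithmic in $K$. Otherwise it is $\tilde\Theta(\sqrt K)$ at every sufficiently small fixed $\alpha$.*

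*(ii) Suppose $d_\sigma\asymp\sigma^{-p}$ as $\sigma\to0$, and let $\alpha$ be small. If $p\le4$, then $\Psi(\alpha,K)\asymp\alpha^{-2}$. If $p>4$, then*

$$\Psi(\alpha,K)\asymp\alpha^{-2}\,\min\{\lceil K\alpha^2\rceil,\ \alpha^{2-p}\}^{\frac{p-4}{2p-4}},$$

*which equals $\alpha^{-p/2}$ once $K\ge\alpha^{-p}$. Every $p>0$ is attained by some utility.*

## 4 A Reusable Audit

The auditor splits each paired difference into scales. At each scale it predicts the answer without labels and uses labels only to check the prediction. The first lemma supplies the splitting. It is the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015).

**Lemma 1 (Online rounding).** *Fix $\sigma\in(0,2]$. There are a finite set $E$ of codes with $\ln|E|\le d_\sigma\ln(8K/\sigma)$, and numbers $f_t(x_{1:t};y)$ and $f_t(x_{1:t};e)$ for $t\le K$, $y\in\mathcal Y$ and $e\in E$, such that for all $x_{1:K}$ and $y$:*

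*(a) $|f_t(x_{1:t};y)-\Delta(x_t,y)|\le\sigma$ for all $t$;*

*(b) some $e\in E$ has $f_t(x_{1:t};e)=f_t(x_{1:t};y)$ for all $t$.*

The second lemma supplies the checks. A *test* is a pair $(\phi,g)$ of a function with values in $[-1,1]$ and a number. The answer HIGH is *$\alpha$-valid* if $P\phi\ge g-\alpha$, and LOW is *$\alpha$-valid* if $P\phi\le g+\alpha$.

**Lemma 2 (Budgeted tests).** *Let $B\ge1$. There is a procedure that takes $C\Lambda^5(\alpha^{-2}+\sqrt B/\alpha)$ i.i.d. draws from $P$ and answers up to $K$ adaptively chosen tests, stopping after its $B$-th HIGH. With probability at least $1-\delta$, all its answers are $\alpha$-valid.*

The usual analysis through differential privacy gives $\sqrt B/\alpha^2$, which would not match Theorem 1(ii). Our procedure splits the sample into blocks, each twice as private as the one before. A weight function is learned so that each block imitates the next. Adjacent blocks have similar posterior laws, so the weight needs few corrections, and this keeps the next block private.

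**Scales.** Let $I=\lceil\log_2(8/\alpha)\rceil$, $\sigma_i=2^{2-i}$ and $\alpha_i=\alpha/(24I\sigma_i)$. For $1\le i\le I$, let $(E_i,f^i)$ come from Lemma 1 at scale $\sigma_i$. Let $f^0=0$, with $E_0$ a single code. For each query, apply these rules to the comparisons $x_t(q)=(a_t(q),b_t(q))$ and put

$$\phi^i_t(q,y)=\frac{f^i_t(x_{1:t}(q);y)-f^{i-1}_t(x_{1:t}(q);y)}{3\sigma_i}\in[-1,1].$$

For a code $e\in\bar E_i=E_i\times E_{i-1}$, define $\phi^i_t(q,e)$ by the same formula, clipped to $[-1,1]$.

Each scale with $d_{\sigma_i}\ge1$ has its own copy of Lemma 2, with accuracy $\alpha_i$ and its own part of the sample. To *scan* $\phi$, test $(\phi,g)$ for $g=1,\,1-\alpha_i,\,1-2\alpha_i,\dots$, and return the first $g$ that is at most $-1$ or is answered HIGH.

**Algorithm 1 (Reusable audit).** Start with uniform distributions $\pi^i(\cdot\mid q)$ on $\bar E_i$. In round $t$, do the following at each scale $i$.

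1. Compute $\hat g$ within $\alpha_i$ of the label-free prediction $g^i_t=\mathbb E_q\sum_e\pi^i(e\mid q)\,\phi^i_t(q,e)$.
2. If $d_{\sigma_i}\ge1$, test $(\nu\phi^i_t,\ \nu\hat g+3\alpha_i)$ for $\nu=+1,-1$, stopping at the first HIGH.
3. If no HIGH occurs, set $A^i_t=\hat g$.
4. If HIGH occurs with sign $\nu$, obtain $A^i_t$ by scanning $\phi^i_t$. Then multiply each $\pi^i(e\mid q)$ by $\exp(\nu\alpha_i\phi^i_t(q,e))$ and renormalize for each $q$.

Return $\hat\theta_t=\sum_{i=1}^I3\sigma_iA^i_t$.

**Corollary 2 (CPS with adaptive candidates).** *Fix a margin $\epsilon\ge0$. Let $b_t$ be the incumbent, and deploy $a_t$ when $\hat\theta_t>\epsilon+\alpha$. With the label budget of Theorem 1(i) and probability at least $1-\delta$, every deployment gains more than $\epsilon$, and every candidate that would gain more than $\epsilon+2\alpha$ is deployed.*

## 5 Label Budgets of Common Utilities

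For routing among $J\ge2$ frozen actions, the output is the index of an action and the label is the vector of their utilities. The router may use any signal and have any form.

For ranking metrics, the label is the set of relevant documents in a pool of size $M$, and the cutoff $k$ satisfies $1\le k<M$. Recall and average precision are normalized by the number of relevant documents, and are zero if there are none. Utility vectors, prices and valuations are rational.

**Proposition 1 (Budgets).** *Let $\alpha\le2^{-13}$ and $\delta\le1/3$. For each utility in Table 1, the number of labels needed is*

$$\tilde\Theta\Big(\alpha^{-2}\sqrt{\min\{D,\lceil K\alpha^2\rceil\}}\Big).$$

*For ranking metrics the tilde also hides powers of $\ln M$.*

Table 1: Effective dimension $D$ and label budget for large $K$.

| Utility | $D$ | Labels, up to logarithms |
|---|---|---|
| Skip-or-adapt gates ($J=2$) | $1$ | $\alpha^{-2}$ |
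| Routing among $J$ actions | $J-1$ | $\sqrt J\,\alpha^{-2}$ |
| Recall@$k$, any number of relevant documents | $1$ | $\alpha^{-2}$ |
| Average precision@$k$, any number of relevant documents | $1$ | $\alpha^{-2}$ |
| Reciprocal rank@$k$, at most $s$ relevant, $1\le s\le M/2$ | $s$ | $\sqrt s\,\alpha^{-2}$ |
| Classification accuracy, two or more classes | $1$ | $\alpha^{-2}$ |
| Posted-price revenue $r\,\mathbb 1[r\le y]$, $r,y\in[0,1]$ | $\infty$ | $\sqrt K/\alpha$ |

The size of the label space does not predict these budgets. Average precision has $2^M$ labels, but a small sample of the relevant documents nearly determines it along any one path of a tree. Reciprocal rank can depend on a different single document in each comparison. Posted-price revenue depends on one number, but binary search extracts arbitrarily many bits from that number at a constant margin.

## 6 Related Work

Dwork et al. (2015a) and Bassily et al. (2016) answer $K$ adaptive statistical queries with $\tilde O(\sqrt K/\alpha^2)$ samples, or $\tilde O(\sqrt{\log|\mathcal X|}/\alpha^3)$ on a finite universe $\mathcal X$. Hardt & Ullman (2014) and Steinke & Ullman (2015) prove fingerprinting lower bounds. The closest lower bound to ours is that of Lyu & Talwar (2024), of order $\sqrt{\log|\mathcal X|}\log K/(\alpha^2\log(1/\alpha))$. It concerns passive samples and arbitrary queries on $\mathcal X$, and it includes a factor $\log K$ that ours does not.

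The worst-case gap in $\alpha$ is the subject of Gribelyuk et al. (2026). Lemma 2 implies a worst-case bound of $\tilde O(\alpha^{-2}+\sqrt K/\alpha)$, for which we claim no priority. We prove the lemma because we need its budgeted form. Nikolov & Tang (2026) give upper bounds in terms of a factorization norm of the queries, and Huh (2026) treats distributions that are dense relative to a known prior. Leaderboards (Blum & Hardt, 2015; Hardt, 2017) track only the best value so far, whereas we report on every comparison.

Several of our tools are borrowed. The predict-and-check loop is private multiplicative weights (Hardt & Rothblum, 2010), and Ghazi et al. (2024) run it on the sensitive part of each record alone. The proof of Lemma 2 uses the posterior argument of Jung et al. (2020) and charges privacy only to HIGH answers, as Cohen & Lyu (2023) do. The lower bound combines interactive fingerprinting, a score identity in the style of Dwork et al. (2015b), and the gradual revelation of a hidden state through a posterior martingale (Aumann & Maschler, 1995). The new results are the characterization for every utility, its validity against active labeling, and the separate accounting of labeled and unlabeled queries.

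## 7 Limitations and Conclusion

**Limitations.** The constants and logarithms are too large for audits with a few hundred labels, and Algorithm 1 need not be computationally efficient. The bounds are minimax over conditions and do not adapt to the variance of a particular comparison. The developer in the lower bound knows the condition, so a less informed developer may be cheaper to audit. We count labeled queries rather than document judgments, and the traffic does not drift.

**Conclusion.** The utility on a single query determines how long a labeled sample lasts. For gates, recall and average precision, free unlabeled traffic makes a long adaptive sequence of audits cost about as many labels as one audit of frozen candidates. For reciprocal rank with many relevant documents it does not.

## References

Anonymous. Skip, adapt, or route? Certified deployment of test-time adaptive rerankers under limited labels. Under review, ICLR 2027.

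R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015b.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. *COLT*, 2024.

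E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.

C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

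A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

## A Proofs

### A.1 Lemma 1

Call $\lfloor\Delta(x,y)/\sigma\rfloor$ the *cell* of $y$ under $x$. There are at most $6/\sigma$ possible cells. If $d_\sigma=\infty$, let a code be any sequence of $K$ cells, and output $\sigma$ times the cell in each round. Assume now that $d_\sigma<\infty$.

For $W\subseteq\mathcal Y$ and a comparison $x$, let $W_j$ be the set of labels of $W$ in cell $j$. Call $j$ *full* if $W_j$ is nonempty and has the same $\sigma$-dimension as $W$.

Two full cells cannot satisfy $j'\ge j+2$. If they did, we could join their deepest trees under the root $x$ with threshold $(j+\frac32)\sigma$, giving a tree deeper than the dimension of $W$. Let the *default value* be $(j_0+1)\sigma$, where $j_0$ is the least full cell, or $0$ if there is none. It is within $\sigma$ of $\Delta(x,y)$ whenever $y$ lies in a full cell.

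A code is a sequence of $K$ symbols, each a blank or a cell, with at most $d_\sigma$ cells. Hence $|E|\le(1+6K/\sigma)^{d_\sigma}\le(8K/\sigma)^{d_\sigma}$. To run a code, start from $W=\mathcal Y$. On a blank, output the default value. On a cell $j$, output $j\sigma$ and replace $W$ by $W_j$.

To run a label $y$, use a blank when the cell of $y$ is full, and use that cell otherwise. This gives (a). The set $W$ always contains $y$, and each non-blank symbol lowers its dimension. So at most $d_\sigma$ such symbols occur, which gives (b). □

### A.2 Lemma 2

**Procedure.** Put

$$L=\lceil\log_2(1/\alpha)\rceil+1,\qquad\varepsilon_j=2^{-j-2},\qquad\gamma=\frac{\alpha}{10L},\qquad\beta=\frac{\gamma\delta}{24L}.$$

Let $B_0=B$, $B_L=0$, and $B_j=\lceil100\varepsilon_j^2/\gamma^2\rceil$ for $1\le j<L$. Let $N_0=2LK+2\sum_{j\ge1}B_j$ and $\tau=\gamma^{-1}\ln(N_0/\beta)$. Split the sample into $L$ blocks of size

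$$n_0=\Big\lceil32\,\tau\ln(1/\beta)\max_{1\le j\le L}\frac{\sqrt{B_{j-1}+B_j}}{\varepsilon_j}\Big\rceil,$$

with empirical distributions $S_1,\dots,S_L$. Since $\varepsilon_L\ge\alpha/16$, the maximum is at most $C(\sqrt B+1/\gamma)$. Hence $Ln_0\le C\Lambda^5(\alpha^{-2}+\sqrt B/\alpha)$.

A *call* with argument $z$ returns HIGH with probability $1/(1+e^{-\tau z})$ and LOW otherwise, using fresh coins. For $1\le j<L$ keep a weight function $w_j$ with values in $[e^{-2\varepsilon_j},e^{2\varepsilon_j}]$, initially equal to $1$.

On a test $(\phi,g)$, set $\psi_L=\phi$. For $j=L-1,\dots,1$, run *link $j$*:

1. Let $D_j=S_{j+1}\psi_{j+1}-S_j(w_j\psi_{j+1})$. Make calls with arguments $\nu D_j-3\gamma$ for $\nu=+1,-1$, stopping at the first HIGH.
2. If HIGH occurs with sign $\nu$, replace $w_j$ by $w_j+\nu\gamma\psi_{j+1}/8$, clipped pointwise to its range. Abort if this was the $B_j$-th update of $w_j$ overall. Otherwise return to step 1.
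3. If both calls return LOW, set $\psi_j=w_j\psi_{j+1}$.

Finally, answer the test by a call with argument $S_1\psi_1-g$. An abort counts as a failure.

There are at most $N_0$ calls. Every function averaged over a block is bounded by $e^{2\sum_j\varepsilon_j}<2$. Condition on the randomness of whoever chooses the tests. The *transcript* $\Pi$, the list of outputs of all calls, then determines every test and every weight.

**Step 1: privacy.** Fix two samples that differ in one entry of block $j$. Given the same earlier outputs, the log-odds of HIGH in the next call differ by some $h$ with $|h|\le h_0:=4\tau/n_0$. We have $h=0$ unless the call involves block $j$, and such calls return HIGH at most $B'=B_{j-1}+B_j$ times.

Let $p$ be the probability of HIGH under the first sample, and let $Z=1-p+pe^h$. The log-likelihood ratio of the call is $\ell=\ln Z-h\,\mathbb 1[\text{HIGH}]$. Put $\lambda=2\ln(1/\beta)/\varepsilon_j\ge1$ and $\kappa=3\lambda^2h_0^2$. The choice of $n_0$ gives $\lambda h_0\sqrt{B'}\le1/4$. With $x=\lambda(e^h-1)$,

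$$\mathbb E\,e^{\lambda\ell-\kappa\mathbb 1[\text{HIGH}]}=Z^\lambda\big(1-p+pe^{-\lambda h-\kappa}\big)\le\exp\big(p\,(x+e^{-\lambda h-\kappa}-1)\big)\le1.$$

The last inequality holds because $|x|\le1/2$ and

$$\ln(1-x)\ge-x-x^2\ge-\lambda h-\lambda h^2-2\lambda^2h^2\ge-\lambda h-\kappa.$$

Iterating over the calls that involve block $j$, the total log-likelihood ratio $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{\kappa B'}\le e^{3/16}$. So $\Pr(\mathcal L>\varepsilon_j)\le e^{3/16}\beta^2\le\beta$. Thus $\Pi$ is $(\varepsilon_j,\beta)$-differentially private in block $j$.

**Step 2: posteriors.** Let $Q_j=\mathbb E[S_j\mid\Pi]$. By symmetry, this is the conditional law of one entry $X$ of block $j$. Average the privacy inequality over the other entries and over a replacement drawn from $P$. For every point $\omega$ in the support of $P$ and every set $A$ of transcripts, this gives

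$$\Pr(\Pi\in A\mid X=\omega)\le e^{\varepsilon_j}\Pr(\Pi\in A)+\beta,$$

and the same with the two probabilities exchanged. Choose the worst $A$ for each $\omega$ and average over $\omega\sim P$:

$$\mathbb E\sum_\omega\big(Q_j(\omega)-e^{\varepsilon_j}P(\omega)\big)_+\le\beta,\qquad\mathbb E\sum_\omega\big(e^{-\varepsilon_j}P(\omega)-Q_j(\omega)\big)_+\le\beta.$$

Let $\tilde Q_j(\omega)$ be $Q_j(\omega)$ clipped to $[e^{-\varepsilon_j}P(\omega),e^{\varepsilon_j}P(\omega)]$. Then $\mathbb E\|Q_j-\tilde Q_j\|_1\le2\beta$.

A call *errs* if it returns HIGH with $z\le-\gamma$, or LOW with $z\ge\gamma$. Some call errs with probability at most $N_0e^{-\tau\gamma}=\beta$. Define

$$\xi=\Pr(\text{some call errs}\mid\Pi)+\sum_j\|Q_j-\tilde Q_j\|_1.$$

Then $\mathbb E\xi\le3L\beta$, so $\xi\le\gamma/8$ with probability at least $1-\delta$. Fix a transcript with $\xi\le\gamma/8$.

The argument $z$ of each call is now a fixed affine function of the $S_j$, with range of length at most $8$. Let $\tilde z$ be its value at the $\tilde Q_j$. Taking conditional expectations and then replacing each $Q_j$ by $\tilde Q_j$ costs at most $8\xi\le\gamma$ in total. Therefore

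$$\text{HIGH}\Rightarrow\tilde z\ge-2\gamma,\qquad\text{LOW}\Rightarrow\tilde z\le2\gamma.\tag{2}$$

**Step 3: no abort.** On the support of $P$ let $w^\star=\tilde Q_{j+1}/\tilde Q_j$. It lies in the allowed range of $w_j$. In $L^2(\tilde Q_j)$, the value of $D_j$ at the clipped posteriors is

$$\tilde D_j=\langle w^\star-w_j,\ \psi_{j+1}\rangle.$$

By (2), every update has $\nu\tilde D_j\ge\gamma$. The mass of $\tilde Q_j$ is below $2$, so $\|\psi_{j+1}\|^2\le8$. Clipping does not increase the distance to $w^\star$. Each update therefore lowers $\|w^\star-w_j\|^2$ by at least

$$2\cdot\frac\gamma8\cdot\gamma-8\cdot\frac{\gamma^2}{64}=\frac{\gamma^2}8.$$

Initially this squared distance is at most $2(e^{2\varepsilon_j}-1)^2\le12\varepsilon_j^2$. So there are at most $96\varepsilon_j^2/\gamma^2<B_j$ updates, and the procedure does not abort.

**Step 4: validity.** When link $j$ ends, (2) gives $|\tilde Q_{j+1}\psi_{j+1}-\tilde Q_j\psi_j|\le5\gamma$. Also $|\tilde Q_L\phi-P\phi|\le e^{\varepsilon_L}-1\le\alpha/4$. Telescoping and applying (2) to the final call, the answer is valid with tolerance $5\gamma(L-1)+2\gamma+\alpha/4\le\alpha$. □

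### A.3 Theorem 1(i) and Theorem 2(i)

We have $\alpha/4<\sigma_I\le\alpha/2$ and $\alpha/(48I)\le\alpha_i<1/6$. By Lemma 1(a) and telescoping,

$$\Big|\theta_t-\sum_{i=1}^I3\sigma_i\,P\phi^i_t\Big|\le\alpha/2.\tag{3}$$

At a scale with $d_{\sigma_i}\ge1$, let $U_i=\min\{K,\lceil2\ln|\bar E_i|/\alpha_i^2\rceil\}$. Run Lemma 2 with $\lceil K(2/\alpha_i+3)\rceil$ tests, budget $2U_i+1$ and risk $\delta/(2I)$.

With valid answers, a scan returns $P\phi$ to within twice the accuracy of the tests and uses at most one HIGH. If the query distribution is unknown, obtain $\hat g$ by scanning with a further copy of Lemma 2 on unlabeled queries. This copy has accuracy $\alpha_i/2$, budget $K$ and risk $\delta/(2I)$. Over all scales these copies use at most $C\Lambda^8(\alpha^{-2}+\sqrt K/\alpha)$ unlabeled queries.

The copies have independent samples and coins. For each copy, the rest of the system is an adaptive chooser of tests. So with probability at least $1-\delta$ all answers are valid. We work on this event.

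**The budgets suffice.** Fix $i$, and let $\mathcal U$ be the set of rounds, up to any given time, in which step 2 returns HIGH. For $t\in\mathcal U$, validity gives $\nu_t(P\phi^i_t-\hat g)\ge2\alpha_i$. Hence $\nu_t(P\phi^i_t-g^i_t)\ge\alpha_i$.

Let $\pi^i_t$ be the distribution used in round $t$. Hoeffding's lemma, applied to the normalizers in step 4, gives for every $q$ and every code $e$

$$\sum_{t\in\mathcal U}\nu_t\Big(\phi^i_t(q,e)-\sum_{e'}\pi^i_t(e'\mid q)\,\phi^i_t(q,e')\Big)\le\frac{\ln|\bar E_i|}{\alpha_i}+\frac{\alpha_i|\mathcal U|}2.$$

For each $(q,y)$, Lemma 1(b) provides a code with $\phi^i_t(q,e)=\phi^i_t(q,y)$ for all $t$. It may be chosen in hindsight, because the inequality holds for every code. Averaging over $(q,y)\sim P$ gives

$$\alpha_i|\mathcal U|\le\frac{\ln|\bar E_i|}{\alpha_i}+\frac{\alpha_i|\mathcal U|}2.$$

So $|\mathcal U|\le U_i$. Each round in $\mathcal U$ uses at most two HIGH answers, and the budget is never reached.

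**Accuracy.** If $d_{\sigma_i}=0$, then $\bar E_i$ has one code, so $g^i_t=P\phi^i_t$. Otherwise two LOW answers give $|\hat g-P\phi^i_t|\le4\alpha_i$, and a scan has error at most $2\alpha_i$. In all cases $|A^i_t-P\phi^i_t|\le4\alpha_i$. Since $\sum_i12\sigma_i\alpha_i=\alpha/2$, (3) gives $|\hat\theta_t-\theta_t|\le\alpha$.

**Labels.** By Lemma 1 and monotonicity of $d_\sigma$, we have $\ln|\bar E_i|\le C\Lambda d_{\sigma_i}$. Scales with $d_{\sigma_i}=0$ use no labels. Any other scale uses at most

$$C\Lambda^5\Big(\frac1{\alpha_i^2}+\frac{\sqrt{2U_i+1}}{\alpha_i}\Big)\le C\Lambda^{7.5}\,\frac{\sigma_i^2}{\alpha^2}\sqrt{\min\{d_{\sigma_i},\lceil K\alpha^2/\sigma_i^2\rceil\}}\le C\Lambda^{7.5}\,\Psi(\alpha/4,K).$$

Summing over the $I\le C\Lambda$ scales proves both statements. □

### A.4 Theorem 1(ii)

Fix $\sigma\ge4096\alpha$ with $d_\sigma\ge1$. Put

$$\rho=16\alpha/\sigma\le1/256,\qquad d=\min\{d_\sigma,\lceil K\rho^2\rceil\}.$$

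The term of $\Psi(4096\alpha,K)$ at scale $\sigma$ is at most $\sqrt d/(256\rho^2)$. It therefore suffices to show that $n\ge\sqrt d/(512\rho^2)$.

Assume first that $K\rho^2>1$. Let

$$T=\lfloor1/(64\rho^2)\rfloor,\qquad K_0=dT,\qquad R=10\sqrt{K_0}.$$

Then $T\ge\max\{1024,\,1/(128\rho^2)\}$. Also $K_0\le K$, because $d\le2K\rho^2$.

**The condition.** Take a $\sigma$-shattered tree of depth $d$. Queries are uniform on $\{1,\dots,N\}$. Each query $q$ receives an independent uniform string $e(q)\in\{\pm1\}^d$ and has the fixed label $y_{e(q)}$. The auditor's guarantee holds for each such condition, so it holds on average over them.

We let $N\to\infty$ with $n$ and $K$ fixed. All $o_P(1)$ terms below are uniform over auditors. We write $\langle f\rangle=N^{-1}\sum_qf(q)$.

**The developer.** There are $d$ phases of $T$ rounds. In phase $i$, the *current bit* of $q$ is $e_i(q)$. Each query carries three numbers $m,Z^+,Z^-$, initially zero. It is *active* if $|m|\le1/4$ and $|Z^+|,|Z^-|\le R$. In round $t$ of phase $i$, the developer does the following.

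1. It draws $p_t$ independently from the density
$$\pi(p)=\frac3{4\rho}\min\{1,\ 4(1-|p|/\rho)^2\},\qquad|p|\le\rho.$$
2. It sets $c_t(q)=0$ on inactive queries. On active queries it draws $c_t(q)\in\{\pm1\}$ independently, with
$$\Pr(c_t(q)=c)=\frac{1+e_i(m+p_tc)}{2(1+e_im)}.$$
3. Let $(r,r')=x(e_{<i}(q))$. It submits $(a_t(q),b_t(q))=(r,r')$, $(r',r)$ or $(r,r)$ according as $c_t(q)$ is $1$, $-1$ or $0$.
4. On receiving the verdict $v_t$, it computes for $\nu=\pm1$
$$\zeta^\nu_t=\frac{\nu c_t}{1+\nu(m+p_tc_t)},$$
and updates $Z^\nu\leftarrow Z^\nu+v_t\zeta^\nu_t$ and $m\leftarrow m+p_tc_t$.

At the end of phase $i$, it resets $m$ to zero and sets both $Z^+$ and $Z^-$ to $Z^{e_i}$. Keeping both scores ensures that activity does not reveal the current bit.

Write $\zeta_t=\zeta_t^{e_i}$ and $Z=Z^{e_i}$ for the *true* increment and score. After round $t$ we have $Z=\sum_{t'\le t}v_{t'}\zeta_{t'}$, with the sum running across phases. We have $|\zeta^\nu_t|\le2$, and scores receive increments only on active queries. Hence at all times

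$$|Z|,\ |Z^+|,\ |Z^-|\le R+2.\tag{4}$$

**Step 1: posteriors.** Let $\mathcal S_t$ be the set of queries labeled by the time of verdict $t$. Let $\mathcal F_{t-1}$ record:

- the auditor's coins;
- all $p_{t'},c_{t'},v_{t'}$ for $t'<t$;
- the bits of completed phases for all queries;
- the full strings of the queries in $\mathcal S_{t-1}$.

This record determines $m$, $Z^\pm$ and the active set at the start of round $t$.

Within a phase, the probabilities in the developer's step 2 telescope. Given its coins, the auditor's requests and verdicts are functions of recorded quantities, so they contribute no further factor to the likelihood. Given $\mathcal F_{t-1}$, the unrecorded bits therefore have a law proportional to $\prod_q(1+e_i(q)m(q))$. This has two consequences.

(A) Given $\mathcal F_{t-1}$ and $p_t$, the pairs $(e(q),c_t(q))$ for $q\notin\mathcal S_{t-1}$ are independent. For such a query that is active, $(e_i,c_t)$ has mass function $\frac14(1+e_i(m+p_tc_t))$, and its later bits are uniform and independent of this pair.

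(B) Condition on $\mathcal F_{t-1}$, the whole vector $c_t$, and the strings of the queries in $\mathcal S_t$. These determine $v_t$. The conditional density of $p_t$ is proportional to

$$\pi(p)\prod_{q\in\mathcal S_t}\big(1+e_i(q)\,(m(q)+p\,c_t(q))\big).\tag{5}$$

Indeed, the factor of each unlabeled query sums to a constant over its current bit.

**Step 2: most queries stay active.** Consider an active query under the law in (A). Its $c_t$ is uniform, and $\mathbb E[\zeta_t\mid e_i]=0$. Moreover

$$|\mathbb E\zeta^\nu_t|=\frac{|p_t|}{(1+\nu m)^2-p_t^2}\le2\rho.$$

All summands are bounded independently of $N$, and at most $n$ queries are labeled. With the states taken at the start of the round, Chebyshev's inequality gives

$$\langle mc_t\rangle=o_P(1),\qquad\langle Z\zeta_t\rangle=o_P(1),\qquad|\langle Z^\nu\zeta^\nu_t\rangle|\le2\rho R+o_P(1).$$

The verdict $v_t$ is one sign common to all queries. So, up to $o_P(1)$, one round increases $\langle m^2\rangle$ by at most $\rho^2$, $\langle Z^2\rangle$ by at most $4$, and $\langle(Z^\nu)^2\rangle$ by at most $4+4\rho R$.

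Each phase starts with $m=0$ and $Z^\nu=Z$, and $4\rho\sqrt T\le1/2$. Up to $o_P(1)$, at all times,

$$\langle m^2\rangle\le T\rho^2\le\tfrac1{64},\qquad\langle(Z^\nu)^2\rangle\le4K_0+4\rho RT\le9K_0.$$

By Markov's inequality, the inactive fraction is at most $\frac14+\frac{18}{100}+o_P(1)$. With probability tending to one, at least half of the queries are active in every round.

**Step 3: verdicts must follow $p_t$.** Fix a query and its completed bits. Let $\bar\Delta_\pm$ be the mean of $\Delta(x(e_{<i}),y_e)$ when $e_i=\pm1$ and the later bits are uniform. Shattering gives $\bar\Delta_+-\bar\Delta_-\ge\sigma$.

Under (A), an active query contributes $p_t(\bar\Delta_+-\bar\Delta_-)/2$ in expectation to $\theta_t=\langle c_t\Delta\rangle$. By Chebyshev's inequality and Step 2,

$$\operatorname{sign}(p_t)\,\theta_t\ge|p_t|\,\sigma/4-o_P(1).$$

If $|p_t|>\rho/2$, the main term exceeds $2\alpha$.

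Call round $t$ *wrong* if $|p_t|>\rho/2$ and $v_t\ne\operatorname{sign}p_t$. Some round is wrong with probability at most $\frac13+o(1)$. Let $G_t\in\mathcal F_{t-1}$ be the event that no round before $t$ is wrong. For large $N$ we have $\Pr(G_t)\ge1/2$ for all $t$.

**Step 4: labeled queries accumulate score.** Let $\chi=-\pi'/\pi$. It vanishes for $|p|<\rho/2$ and equals $2\operatorname{sign}(p)/(\rho-|p|)$ for $\rho/2<|p|<\rho$. Direct integration gives

$$\mathbb E|\chi(p_t)|=\frac3{2\rho},\qquad\mathbb E\chi(p_t)^2=\frac{12}{\rho^2}.$$

The density (5) is Lipschitz and vanishes at $\pm\rho$. Its logarithmic derivative, $\sum_{q\in\mathcal S_t}\zeta_t(q)-\chi(p_t)$, therefore has conditional mean zero. Multiplying by $\mathbb 1_{G_t}v_t$ and summing over $t$ gives

$$\mathbb E\sum_{t\le K_0}\mathbb 1_{G_t}\,v_t\sum_{q\in\mathcal S_t}\zeta_t(q)=\sum_{t\le K_0}\mathbb E\big[\mathbb 1_{G_t}\,v_t\,\chi(p_t)\big].\tag{6}$$

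On the right, $v_t\chi(p_t)=|\chi(p_t)|$ unless round $t$ is wrong. Let $\eta_t$ be the probability that $t$ is the first wrong round, so that $\sum_t\eta_t\le1$. Since $p_t$ is independent of $G_t$, Cauchy–Schwarz bounds the right side below by

$$\frac{3K_0}{4\rho}-\frac{2\sqrt{12}}\rho\sum_t\sqrt{\eta_t}\ \ge\ \frac{3K_0}{4\rho}-\frac{7\sqrt{K_0}}\rho\ \ge\ \frac{K_0}{2\rho},$$

where we used $K_0\ge1024$.

On the left of (6), the rounds in which $q\in\mathcal S_t$ and $G_t$ holds form an interval. So each labeled query contributes the difference of two values of its true score. By (4), the left side is at most $2n(R+2)\le21n\sqrt{K_0}$. Hence

$$n\ge\frac{\sqrt{K_0}}{42\rho}\ge\frac{\sqrt d}{512\rho^2}.$$

**The case $K\rho^2\le1$.** Here $d=1$. Play only the first round, with $p_1$ fixed at $\rho$ or at $-\rho$. All queries are active, so as in Step 3 the verdict must identify the sign with probability at least $\frac23-o(1)$.

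The vector $c_1$ is uniform under both hypotheses. Given it, each newly labeled query reveals an independent bit with mean $p_1c_1(q)$. By the chain rule, the Kullback–Leibler divergence between the auditor's two views is at most $n\rho\ln\frac{1+\rho}{1-\rho}\le3n\rho^2$. Pinsker's inequality gives $n\ge2/(27\rho^2)$, which suffices. □

### A.5 Theorem 2(ii)

Consider the auxiliary utility with labels $z\in\{0,1\}^K$ and outputs $j\in\{0,\dots,K\}$, given by $u'(j,z)=z_j$ for $j\ge1$ and $u'(0,z)=0$. The comparisons $(j,0)$ show that its dimension at scale $1$ is at least $K$. So for $\alpha'\le1$, its value of $\Psi(\alpha',K)$ is at least $\max\{\alpha'^{-2},\sqrt K/\alpha'\}$.

Let $u(r,y)-u(r',y)=g$. Turn a condition for $u'$ into one for $u$ by treating $(q,z)$ as the query and giving every query the label $y$. Turn an action $a$ for $u'$ into the action that outputs $r$ if $u'(a(q),z)=1$ and $r'$ otherwise. This multiplies every gap by $g$, and each draw for $u$ can be simulated with one label for $u'$.

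An $\alpha$-correct auditor for $u$ thus yields an $(\alpha/g)$-correct auditor for $u'$. Apply Theorem 1(ii) with $\alpha'=4096\alpha/g$. □

### A.6 Proposition 1

Two consequences of (1) do the work. If $\sigma^4d_\sigma\le D_+$ for all $\sigma$, then

$$\Psi(\alpha,K)\le C\alpha^{-2}\sqrt{\min\{D_+,\lceil K\alpha^2\rceil\}}.$$

If $d_{1/2}\ge D_-$ and $\alpha\le1/2$, the reverse inequality holds with $c$ and $D_-$ in place of $C$ and $D_+$. It remains to bound the dimensions.

In a $\sigma$-shattered tree, the paired differences of two leaf labels differ by at least $\sigma$ at the node where their paths split. In particular, the $2^d$ leaf labels are distinct.

*Routing.* Two leaf labels differ by at least $\sigma/2$ in some coordinate, so $d_\sigma\le J\log_2(1+2/\sigma)$. For the lower bound, give action $J$ utility $0$ and the other actions utilities in $\{0,1\}$. Comparing each of them with action $J$ gives $d_1\ge J-1$.

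*Reciprocal rank.* There are at most $(M+1)^s$ labels, so $d_\sigma\le s\log_2(M+1)$. For the lower bound, take $s$ disjoint pairs of documents with exactly one relevant document in each. At depth $i$, compare two rankings that put pair $i$ on top in opposite orders. The difference has magnitude at least $1/2$, and its sign identifies the relevant member. So $d_1\ge s$.

*Recall and average precision.* Fix a ranking and a label with $s\ge1$ relevant documents. Let $N_i$ be the number of them in the top $i$, and let $F(N)=N(N+1)/2$. Summation by parts gives

$$\mathrm{AP}=\frac1s\sum_{i\le k}\frac{F(N_i)-F(N_{i-1})}i=\frac1s\Big(\sum_{i<k}\frac{F(N_i)}{i(i+1)}+\frac{F(N_k)}k\Big).$$

For integers $0\le N,N'\le i$ we have $|F(N)-F(N')|\le i|N-N'|$. Let $H=1+\ln M$. For two labels of the same size $s$, both recall and average precision therefore differ by at most $H\max_i|N_i-N_i'|/s$.

Take a $\sigma$-shattered tree of depth $d$. Since its leaf labels are distinct, $d\le M$. Put $\eta=\sigma/(5H)$ and $\ell=\lceil\ln(5M^2)/(2\eta^2)\rceil$.

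The path to a leaf involves at most $2M^2$ ranking prefixes. By Hoeffding's inequality and a union bound, each nonempty leaf label has a list of $\ell$ of its relevant documents, with repetition, that estimates the recall $N_i/s$ of all these prefixes within $\eta$.

Suppose two leaves had the same size and the same list. At the node where their paths split, their paired differences would differ by at most $4H\eta<\sigma$, which is impossible. Hence $2^d\le1+M^{\ell+1}$, and

$$d_\sigma\le C\ln^4(eM)/\sigma^2.$$

For the lower bound, compare the identity ranking with its reverse on the labels $\{1\}$ and $\{M\}$. This gives $d_1\ge1$.

*Classification.* Here $\Delta((r,r'),y)=\mathbb 1[y=r]-\mathbb 1[y=r']$. One side of any threshold contains at most one label, so $d_\sigma\le1$. Two classes give $d_1=1$.

*Posted prices.* Compare a price $r\in[1/2,1]$ with the price $0$. The difference is at least $1/2$ if $y\ge r$ and is $0$ otherwise. Binary search on $[1/2,1]$ gives $d_{1/2}=\infty$. □

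### A.7 Corollaries

*Corollary 1(i).* If every $d_\sigma$ is finite, then $\Psi(\alpha/4,K)\le64\alpha^{-2}\sqrt{d_{\alpha/4}}$ for all $K$. If $d_\sigma=\infty$ and $\alpha\le\sigma/4096$, then $\Psi(4096\alpha,K)\ge\sigma\sqrt K/(4096\alpha)$. In every case $\Psi(\alpha,K)\le C(\alpha^{-2}+\sqrt K/\alpha)$. Apply Theorem 1.

*Corollary 1(ii).* With constants depending on the utility,

$$\alpha^4\,\Psi(\alpha,K)^2\asymp\sup_{\alpha\le\sigma\le1}\min\{\sigma^{4-p},\ \sigma^4+K\alpha^2\sigma^2\}.$$

If $p\le4$ or $K\alpha^2\le1$, this is of order one. Otherwise the first term decreases in $\sigma$ and the second increases. Up to constants, the supremum is then attained at $\sigma=\max\{\alpha,(K\alpha^2)^{-1/(p-2)}\}$, which gives the stated expression.

To attain a given $p$, let labels be finitely supported binary sequences, with $u(j,y)=j^{-1/p}y_j$ for $j\ge1$ and $u(0,y)=0$. The comparisons $(j,0)$ give $d_\sigma\ge\lfloor\sigma^{-p}\rfloor$. Two leaf labels must differ in a coordinate with $j^{-1/p}\ge\sigma/2$, so $d_\sigma\le(2/\sigma)^p$.

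*Corollary 2.* Both claims hold on the event that $|\hat\theta_t-\theta_t|\le\alpha$ for all $t$. □
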